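# The Statistical Price of Informative Gradients in Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularization makes the gradient of the optimal discriminator point from generated samples to real samples. It also makes the discriminator generalize at the slow rate $n^{-1/d}$ from $n$ samples in dimension $d$. We ask whether another regularization can keep the first property and avoid the second. We consider every discriminative function space with uniformly bounded gradients, and require only that the optimal gradient lie within a fixed angle $\theta<90^\circ$ of the direction to some real sample. This already forces the Lipschitz rate $n^{-1/k}$ on data of every dimension $k\le d-1$. On full-dimensional data, for $\theta$ close enough to $90^\circ$, the best rate is $n^{-1/(d-1)}$, so Lipschitz regularization can be beaten by exactly one dimension. If the gradient may aim at a convex combination of real samples, the best rate is $n^{-2/(d-1)}$ for every $\theta<90^\circ$. For $d\ge 6$, two new function spaces attain these rates. At $\theta=90^\circ$ the curse of dimensionality disappears.

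**Keywords:** generative adversarial nets, Lipschitz regularization, optimal discriminative function, gradient uninformativeness, generalization, minimax rates

## 1. Introduction

The discriminator of a generative adversarial net (GAN, Goodfellow et al., 2014) has two duties. Its gradient must tell the generator where to move each sample, and what it measures on the training set must reflect the underlying distribution.

The first duty is the subject of Zhou et al. (2019, n.d.). They show that without regularization, the gradient of the optimal discriminative function can be unrelated to the data, and that some regularizations leave this issue in place. Lipschitz regularization resolves it for a broad family of losses, because the optimal gradient then points at a real sample.

The second duty favors other choices. Empirical averages of Lipschitz functions converge uniformly only at the rate $n^{-1/d}$ (Dudley, 1969). Much smaller function spaces converge at the rate $n^{-1/2}$ and still distinguish all distributions (Arora et al., 2017; Zhang et al., 2018).

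In this paper, we ask: *how well can a discriminator generalize if its optimal gradients are informative?* It is not evident that there is any conflict. The function $-\|x-y\|$ sends every generated sample to the real sample $y$ while remembering only that sample. If a convex combination of real samples is an acceptable target, remembering the mean is enough.

We show that the conflict is unavoidable, and we determine its size (Table 1). The lower bounds assume no convexity, symmetry or translation invariance of the function space, and they tolerate any angular error below a right angle. Two of the matching upper bounds come from new regularizations, both of which generalize polynomially faster than Lipschitz regularization.

| Target of the gradient | Angle | Data dimension | Best rate | Attained by |
|---|---|---|---|---|
| a real sample | $0\le\theta<\pi/2$ | $3\le k\le d-1$ | $n^{-1/k}$ | Lipschitz functions |
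| a real sample | $\theta_d\le\theta<\pi/2$ | $d\ge4$ | $n^{-1/(d-1)}$ | box class (new) |
| a convex combination | $0\le\theta<\pi/2$ | $d\ge6$ | $n^{-2/(d-1)}$ | signed distance class (new) |
| either | $\theta=\pi/2$ | any | $n^{-1/2}$ | ridge functions |

Table 1: The best generalization rate compatible with informative gradients in $\mathbb R^d$. The angle $\theta_d<\pi/2$ is given by Theorem 5.

Section 2 fixes the setting. Section 3 presents the lower bounds, and Section 4 the regularizations that attain them. Section 5 discusses related work, and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $B$ is the closed unit ball of $\mathbb R^d$.

### 2.1 Function Spaces and Objectives

A *class* is a set $\mathcal F$ of functions $\mathbb R^d\to\mathbb R$ that has uniformly bounded Lipschitz constants, is closed under adding constants, and contains a function that is not constant on $B$. Given a generated distribution $P_g$ and a target distribution $P_t$, the discriminator solves

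$$\min_{f\in\mathcal F}\ J(f)=\mathbb E_{P_g}[\phi(f(x))]+\mathbb E_{P_t}[\varphi(f(y))].\tag{1}$$

We fix convex differentiable loss metrics $\phi,\varphi$ with

$$\phi'>0>\varphi',\qquad \phi'(a_0)+\varphi'(a_0)=0\ \text{ for some }a_0.\tag{2}$$

Examples are the Wasserstein loss $\phi(s)=\varphi(-s)=s$, the logistic loss and the exponential loss. Remark 7 treats the version in which the constraint becomes a penalty.

A pair $(P_g,P_t)$ of distributions on $B$ is *admissible* if $P_g$ has a density and $P_t$ has finite support $S_t$. The gradient of any $f\in\mathcal F$ then exists $P_g$-almost everywhere.

### 2.2 Informative Gradients

We say that a vector $g$ *aims at* a set $T$ from $x$, within angle $\theta$, if

$$\langle g,y-x\rangle\ge\cos\theta\,\|g\|\,\|y-x\|\quad\text{for some }y\in T\setminus\{x\}.\tag{3}$$

**Definition 1** *A class is* $\theta$-pointing *if, for every admissible pair, problem (1) has a minimizer $f^*$ such that $g=\nabla f^*(x)$ satisfies (3) with $T=S_t$ for $P_g$-almost every $x$. It is* $\theta$-blending *if the same holds with $T=\operatorname{conv}S_t$.*

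Pointing implies blending. The class of 1-Lipschitz functions is $0$-pointing, which is the guarantee of Zhou et al. (2019). Blending also accepts gradients that look like mixtures of several training images, as Zhou et al. (n.d.) observed under the gradient penalty.

The definition is lenient: one good minimizer suffices, and a zero gradient passes. This strengthens our lower bounds. In our constructions, every minimizer is good and its gradient does not vanish.

### 2.3 Generalization

As in Arora et al. (2017) and Zhang et al. (2018), we measure generalization by

$$\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|.$$

Let $\mathcal P_d$ be the set of all distributions on $B$. For $k<d$, let $\mathcal P_k$ consist of those supported on the graph of a 1-Lipschitz map from a $k$-dimensional subspace to its orthogonal complement. With $P_n$ the empirical distribution of $n$ independent samples from $P$, put

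$$G_n(\mathcal F,k)=\sup_{P\in\mathcal P_k}\mathbb E\|P_n-P\|_{\mathcal F},\qquad R_n(\mathcal F,k)=\inf_{\hat P}\sup_{P\in\mathcal P_k}\mathbb E\|\hat P-P\|_{\mathcal F}.$$

The infimum is over all estimators based on the sample, so $R_n\le G_n$. We bound $R_n$ from below and $G_n$ from above. No class has a rate better than $n^{-1/2}$, as distributions on two points show.

We use the standard chaining bound (see von Luxburg and Bousquet, 2004). Let the members of $\mathcal F$ be $L$-Lipschitz. Let $H(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\{f-f(0):f\in\mathcal F\}$ in the supremum norm on the support of $P$. Then, for an absolute constant $C$,

$$\mathbb E\|P_n-P\|_{\mathcal F}\le C\inf_{0<\delta<L}\Big(\delta+n^{-1/2}\int_\delta^L\sqrt{1+H(\epsilon)}\,d\epsilon\Big).\tag{4}$$

In particular, $H(\epsilon)=O(\epsilon^{-m})$ with $m>2$ gives the rate $n^{-1/m}$. Uniformly bounded $L$-Lipschitz functions on a $k$-dimensional ball have $H(\epsilon)=O(\epsilon^{-k})$ (Kolmogorov and Tikhomirov, 1959). Hence the 1-Lipschitz class has $G_n=O(n^{-1/k})$ for $3\le k\le d$.

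Finally, a class is *separating* if, for any distinct $P_g,P_t\in\mathcal P_d$, some $f\in\mathcal F$ has $\mathbb E_{P_t}f>\mathbb E_{P_g}f$.

## 3. The Cost of Informative Gradients

### 3.1 Acute Angles: The Curse of Dimensionality Is Unavoidable

**Theorem 2** *Let $0\le\theta<\pi/2$ and let $\mathcal F$ be a class. There is $c=c(\mathcal F,\theta,d)>0$ such that, for all $n\ge1$:*

*(a) If $\mathcal F$ is $\theta$-pointing, then $R_n(\mathcal F,k)\ge c\,n^{-1/k}$ for $1\le k\le d-1$. In particular, $R_n(\mathcal F,d)\ge c\,n^{-1/(d-1)}$.*

*(b) If $\mathcal F$ is $\theta$-blending, then $R_n(\mathcal F,d)\ge c\,n^{-2/(d-1)}$.*

The idea is as follows. Take many short segments along which one member of $\mathcal F$ rises at nearly the largest slope in the class. On an arbitrary subset of them, put a generated sample at the bottom and a real sample at the top. Optimality forces the discriminator to rise steeply along these segments.

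We use the other segments as decoys, placed so that no target lies ahead of them. Informativeness forbids a steep rise along the decoys. The class must therefore be able to single out every subset of the segments.

For example, a fixed network architecture with Lipschitz activations and bounded parameters has the rate $n^{-1/2}$. So does the unit ball of a Gaussian kernel space. After adding constants, neither is $\theta$-pointing when $d\ge4$, or $\theta$-blending when $d\ge6$, for any acute $\theta$.

### 3.2 High Dimension: Exponentially Many Samples Are Needed

The constant in Theorem 2 depends on the class. Under a natural normalization we obtain an explicit bound, which also allows a fixed fraction of uninformative gradients.

**Theorem 3** *Use the Wasserstein loss. Let $0\le\theta<\pi/2$, $\gamma=1-\sin\theta$ and $n\le\frac12e^{(d-1)/8}$. Let $\mathcal F$ be a class of 1-Lipschitz functions that contains a linear function of slope one. Suppose that every admissible pair with $|S_t|\le2n$ has a minimizer whose gradient aims at $\operatorname{conv}S_t$ within angle $\theta$, with $P_g$-probability at least $1-\gamma^3/2560$. Then*

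$$R_n(\mathcal F,d)\ge\gamma^2/320 .$$

Thus, until $n$ is exponential in $d$, such a class cannot both guide the generator on all data sets of size $2n$ and generalize from $n$ samples.

### 3.3 The Right Angle: The Curse Disappears

Let $\mathcal F_{\rm ridge}$ consist of the functions $q(\langle e,\cdot\rangle)$, where $\|e\|=1$ and $q:\mathbb R\to\mathbb R$ is 1-Lipschitz. This is the class of the max-sliced Wasserstein distance (Deshpande et al., 2019). Its fast rate is known, and it shows that the restriction on $\theta$ above is sharp.

**Proposition 4** *The class $\mathcal F_{\rm ridge}$ is $\pi/2$-pointing, and $G_n(\mathcal F_{\rm ridge},d)\le C\sqrt{d/n}$ for an absolute constant $C$.*

## 4. Rate-Optimal Regularizations

By Theorem 2(a), Lipschitz regularization is rate-optimal on data of dimension $3\le k\le d-1$. We now show that the two bounds for full-dimensional data are also attained.

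### 4.1 Aiming at Real Samples: The Box Class

Let $e_1,\dots,e_d$ be the standard basis, and consider the two flat boxes

$$Q=\prod_{i=1}^{d-1}[-13^{1-i},13^{1-i}]\times\{0\},\qquad Q'=2e_d+\tfrac13Q .$$

Let $\mathcal D$ be the finite family of their images under signed permutations of the coordinates. For $D\in\mathcal D$, write $\sigma_D(v)=\max_{p\in D}\langle p,v\rangle$ and

$$\mathcal H_D=\{h:\ h(y)-h(x)\le\sigma_D(y-x)\ \text{ for all }x,y\}.$$

These are the Lipschitz functions whose gradient lies in $D$ almost everywhere. The *box class* is

$$\mathcal F_{\rm box}=\Big\{\min_{D\in\mathcal D_0}h_D:\ \emptyset\ne\mathcal D_0\subseteq\mathcal D,\ h_D\in\mathcal H_D\Big\}.$$

**Theorem 5** *There is $\theta_d<\pi/2$ such that $\mathcal F_{\rm box}$ is $\theta_d$-pointing. For every admissible pair and every minimizer $f^*$, the gradient $\nabla f^*$ aims at $S_t$ within angle $\theta_d$ and has norm at least $1$, $P_g$-almost everywhere. The class is separating, and for $d\ge4$,*

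$$G_n(\mathcal F_{\rm box},d)\le C_d\,n^{-1/(d-1)}.$$

Since $D$ is flat, each $h_D$ is affine in one coordinate, which saves one dimension. The side lengths are chosen so that whenever one box would supply a gradient with no real sample ahead of it, another box gives a smaller value and takes over.

### 4.2 Aiming at Convex Combinations: The Signed Distance Class

Let $\mathcal S$ be the set of concave functions $s:\mathbb R^d\to\mathbb R$ with $\|\nabla s\|=1$ almost everywhere. The main example is the signed distance to the boundary of a convex body, taken positive inside. The *signed distance class* is

$$\mathcal F_{\rm sd}=\{p\circ s:\ s\in\mathcal S,\ p:\mathbb R\to\mathbb R\text{ Lipschitz with }\tfrac12\le p'\le1\text{ a.e.}\}.$$

**Theorem 6** *The class $\mathcal F_{\rm sd}$ is $0$-blending. For every admissible pair and every minimizer $f^*$, the gradient $\nabla f^*$ aims exactly at $\operatorname{conv}S_t$ and has norm at least $1/2$, $P_g$-almost everywhere. The class is separating, and for $d\ge6$,*

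$$G_n(\mathcal F_{\rm sd},d)\le C_d\,n^{-2/(d-1)}.$$

On $B$, each $s\in\mathcal S$ is determined up to a constant by a single convex body, which accounts for the rate. The profile $p$ makes the class separating at no cost in the rate.

### 4.3 Summing Up

Consider full-dimensional data with $d\ge6$ and a target error $\epsilon$. Lipschitz regularization needs on the order of $\epsilon^{-d}$ samples. The best class that aims at real samples within some acute angle needs $\epsilon^{-(d-1)}$. The best class that aims at their convex hull needs $\epsilon^{-(d-1)/2}$, whether it aims exactly or with an error of $89^\circ$.

**Remark 7** *Zhou et al. (2019, n.d.) penalize the Lipschitz constant instead of constraining it. For a general class, the corresponding problem is*

$$\min_{s\ge0,\ f\in\mathcal F,\ c\in\mathbb R}\ J(sf+c)+\tfrac\rho2s^\alpha,\qquad\rho>0,\ \alpha>1,\tag{5}$$

*with $f^*=sf+c$. Theorems 2, 5 and 6 and Proposition 4 also hold for (5), except for the lower bounds on the gradient norm. See Appendix A.7.*

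## 5. Related Work

Gulrajani et al. (2017) derived the direction of the optimal gradient in Wasserstein GANs. Zhou et al. (2019, n.d.) extended this to general losses and showed by example that other regularizations may fail. Theorem 2 gives a necessary condition that applies to every class with bounded gradients.

Arora et al. (2017), Zhang et al. (2018) and Bai et al. (2019) study the tradeoff between generalization and the ability to distinguish distributions. That ability is compatible with the rate $n^{-1/2}$, whereas informative gradients are not. Minimax rates for prescribed smoothness classes of discriminators were found by Singh et al. (2018) and Liang (2021). In our problem the class is unknown, and its richness has to be deduced from the directions of its optimal gradients. The last step of our argument is the hypercube method of Assouad (1983).

The closest precedent for Theorem 6 is the class of concave 1-Lipschitz functions. It is dual to transport towards barycenters (Gozlan et al., 2017). Domingo-Enrich et al. (2022) used it, with the opposite sign, for generative modeling, and proved the rate $n^{-2/d}$ with a lower bound matching up to a logarithm. Theorem 6 improves this exponent, and Theorem 2(b) shows that no blending class improves it further.

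Several of our tools are classical. Cutting small caps from a sphere is the usual way to bound the entropy of convex bodies from below (Dudley, 1974; Bronshtein, 1976). Abdallah and Mérigot (2014) used the small size of the family of convex bodies to obtain fast sampling rates for measures on the sphere. Our replacement functions are variants of the extension formula of McShane (1934).

Penalties that depend on $P_g$ and $P_t$, such as the gradient penalty analyzed by Milne and Nachman (2022), do not define a fixed class and are outside our setting.

## 6. Conclusion

The curse of dimensionality of Lipschitz regularized GANs cannot be removed while keeping their informative gradients. In the worst case over data distributions, it is shared by every class with bounded gradients that aims at the data within a fixed acute angle. We have found the best exponents for aiming at real samples and at their convex combinations.

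One case remains open. For full-dimensional data and $\theta<\theta_d$, we only know that the best $\theta$-pointing rate lies between $n^{-1/(d-1)}$ and $n^{-1/d}$. We have not optimized $\theta_d$, which may be very close to a right angle, and we have not studied how to optimize over the new classes efficiently.

## Appendix A. Proofs

### A.1 From Informative Gradients to Minimax Bounds

The first lemma removes the dependence on the loss metric.

**Lemma 8** *Let $f_0\in\mathcal F$ and let $(\mu,\nu)$ be admissible. There is an admissible pair $(P_g,P_t)$, with the same null sets as $\mu$ and $\nu$ respectively, such that every minimizer $u$ of (1) satisfies*

$$\int(u-f_0)\,d(\nu-\mu)\ge0.\tag{6}$$

*For the Wasserstein loss, $(P_g,P_t)=(\mu,\nu)$.*

**Proof** Consider the continuous functions

$$A_g(c)=\int\frac{d\mu}{\phi'(f_0+c)},\qquad A_t(c)=\int\frac{d\nu}{|\varphi'(f_0+c)|}.$$

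If $f_0+c\le a_0$ on $B$, then (2) and convexity give $A_g(c)\ge1/\phi'(a_0)\ge A_t(c)$. If $f_0+c\ge a_0$ on $B$, both inequalities are reversed. Hence $A_g(c)=A_t(c)$ for some $c$. Call the common value $1/w$, and define the probability measures

$$dP_g=\frac{w\,d\mu}{\phi'(f_0+c)},\qquad dP_t=\frac{w\,d\nu}{|\varphi'(f_0+c)|}.$$

By convexity of the losses,

$$0\ge J(u)-J(f_0+c)\ge w\int(u-f_0-c)\,d(\mu-\nu),$$

which is (6). ■

Now let $[x_i,y_i]$, $1\le i\le N$, be disjoint segments in the interior of $B$, with $y_i=x_i+tv_i$, $t>0$ and $\|v_i\|=1$. Write $\Delta_if=f(y_i)-f(x_i)$. For $\tau\in\{\pm1\}^N$, let $P_\tau$ give mass $1/N$ to $y_i$ when $\tau_i=1$, and to $x_i$ when $\tau_i=-1$.

**Lemma 9** *Let $\mathcal F$ be $\theta$-pointing or $\theta$-blending, with $\theta<\pi/2$, and let its members be $L$-Lipschitz on $B$. Let $T_i=\{y_j:j\ne i\}$ in the first case and $T_i=\operatorname{conv}\{y_j:j\ne i\}$ in the second. Suppose that, for some $\beta\ge0$ and some $a>b:=L(\sin\theta+\beta)$:*

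*(i) some $f_0\in\mathcal F$ has $\Delta_if_0\ge at$ for all $i$;*

*(ii) $\langle v_i,y-z\rangle<\beta\|y-z\|$ for all $i$, all $z\in[x_i,y_i]$ and all $y\in T_i$.*

*Then every estimator based on $n\le N/2$ samples has $\max_\tau\mathbb E\|\hat P-P_\tau\|_{\mathcal F}\ge(a-b)t/8$.*

**Proof** We first show that, for disjoint index sets $I\neq\emptyset$ and $I'$ with $|I|\ge|I'|$,

$$\sup_{u\in\mathcal F}\Big(\sum_{i\in I}\Delta_iu-\sum_{i\in I'}\Delta_iu\Big)\ge(a-b)\,t\,|I|.\tag{7}$$

If $I'$ is empty, take $u=f_0$. Otherwise, let $\nu$ be uniform on $\{y_i:i\in I\}$, and let $\mu$ be the law of $Z+\zeta$, defined as follows. With probability $1-\eta$, the point $Z$ is uniform on $\{x_i:i\in I\}$. With probability $\eta$, it is uniform on the union of the segments indexed by $I'$. The noise $\zeta$ is independent and uniform on $\epsilon B$.

For small $\epsilon$, the pair $(\mu,\nu)$ is admissible, and by compactness (ii) also holds for $z$ within distance $\epsilon$ of $[x_i,y_i]$. Apply Lemma 8, and let $u$ be the minimizer supplied by Definition 1.

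The Wasserstein distance between $\mu$ and the uniform distribution on $\{x_i:i\in I\}$ is at most $2\eta+\epsilon$. Since $u-f_0$ is $2L$-Lipschitz on $B$, (6) and (i) give

$$\frac1{|I|}\sum_{i\in I}\Delta_iu\ge at-2L(2\eta+\epsilon).\tag{8}$$

For $i\in I'$, the target set in Definition 1 is contained in $T_i$. So at $\mu$-almost every $z$ within $\epsilon$ of $[x_i,y_i]$, the vector $\nabla u(z)$ is zero or lies within angle $\theta$ of a unit vector $\omega$ with $\langle v_i,\omega\rangle<\beta$. Its component along $\omega$ lies in $[0,L]$, and its orthogonal component has norm at most $L\sin\theta$. Therefore $\langle\nabla u(z),v_i\rangle\le b$.

The function $\mathbb Eu(\cdot+\zeta)$ is continuously differentiable, with gradient $\mathbb E\nabla u(\cdot+\zeta)$. On the segments it differs from $u$ by at most $L\epsilon$. Integrating its gradient along them gives

$$\frac1{|I'|}\sum_{i\in I'}\Delta_iu\le bt+2L\epsilon.\tag{9}$$

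Since $b\ge0$ and $|I'|\le|I|$, letting $\eta,\epsilon\to0$ in (8) and (9) proves (7).

Now draw $\tau$ uniformly, and sample from $P_\tau$ by drawing $n$ independent uniform indices. Let $U$ be the set of indices not drawn, so that $|U|\ge N/2$. Let $\tau'$ be $\tau$ with its signs reversed on $U$. Given the indices, this reversal preserves both the law of $\tau$ and the sample. The triangle inequality therefore gives

$$2\,\mathbb E\|\hat P-P_\tau\|_{\mathcal F}\ge\mathbb E\|P_\tau-P_{\tau'}\|_{\mathcal F}=\frac1N\,\mathbb E\sup_{u\in\mathcal F}\Big|\sum_{i\in U}\tau_i\Delta_iu\Big|.$$

Split $U$ by the sign of $\tau_i$. Call the larger part $I$ and the other $I'$. Then $|I|\ge N/4$, and (7) bounds the right side from below by $(a-b)t/4$. ■

### A.2 Proof of Theorem 2

Let $L\in(0,\infty)$ be the supremum of the Lipschitz constants on $B$ of the members of $\mathcal F$. The next lemma provides condition (i) with $a$ close to $L$.

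**Lemma 10** *For each $\epsilon\in(0,1/2)$ there are $f_0\in\mathcal F$, a point $o$, a unit vector $e$ and $r\in(0,1)$ with the following property. Take any finite family of segments $[x_i,x_i+tv_i]\subset o+rB$, with unit vectors $v_i$ satisfying $\|v_i-e\|\le r$. After a common translation, the segments lie in the interior of $B$, and at least half of them satisfy $\Delta_if_0\ge(1-2\epsilon)Lt$.*

**Proof** Choose $f_0\in\mathcal F$ whose Lipschitz constant on $B$ exceeds $(1-\epsilon)L$. Since $B$ is convex, $\nabla f_0$ has a Lebesgue point $o$ in the interior of $B$ with $\|\nabla f_0(o)\|>(1-\epsilon)L$. Let $e$ be the direction of $\nabla f_0(o)$.

Put $\bar f=\mathbb Ef_0(\cdot+\zeta)$ with $\zeta$ uniform on $r_0B$. For small $r_0$, the ball $o+2r_0B$ lies in the interior of $B$, and $\langle\nabla\bar f(o),e\rangle>(1-\epsilon)L$. By continuity of $\nabla\bar f$, there is $r\in(0,r_0]$ such that

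$$\langle\nabla\bar f(z),v\rangle\ge(1-\epsilon)L\quad\text{whenever }\|z-o\|\le r\text{ and }\|v-e\|\le r.$$

For segments as in the statement, the deficits $Lt-f_0(y_i+\zeta)+f_0(x_i+\zeta)$ are thus nonnegative with expectation at most $\epsilon Lt$. For some value of $\zeta$, their average over $i$ is at most $\epsilon Lt$. By Markov's inequality, at least half of them are then at most $2\epsilon Lt$. ■

**Proof [Theorem 2]** Let $\gamma=1-\sin\theta$ and apply Lemma 10 with $\epsilon=\gamma/8$. Set $a=(1-\gamma/4)L$ and $\beta=\gamma/4$, so that $a-b=\gamma L/2$.

It suffices to find $4n$ disjoint segments that are as in Lemma 10 and satisfy (ii). Indeed, (ii) is preserved by translation and by passing to a subfamily. Lemma 9 then applies to at least $2n$ translated segments and gives the lower bound $\gamma Lt/16$.

(a) Let $V\subseteq e^\perp$ be a $k$-dimensional subspace, and let $h=\frac r2(4n)^{-1/k}$. By comparing volumes, a maximal $h$-separated subset of $o+(V\cap\frac r2B)$ has at least $4n$ points $y_i$. Put $t=\beta h/2$ and $x_i=y_i-te$. For $z\in[x_i,y_i]$ and $j\ne i$,

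$$\langle e,y_j-z\rangle\le t<\beta h\le\beta\|y_j-z\|,$$

which is (ii).

The atoms of any $P_\tau$ have $h$-separated projections on $V$. Their components in $V^\perp$ differ only along $e$, and by at most $t\le h$. They therefore lie on a 1-Lipschitz graph over $V$, so $P_\tau\in\mathcal P_k$. Since $t$ is a constant multiple of $n^{-1/k}$, (a) follows.

(b) Choose $4n$ unit vectors $v_i$ within distance $r$ of $e$ that are $h$-separated, where $h=c_d\,r\,n^{-1/(d-1)}\le1$. Put $t=rh^2/4$, $y_i=o+rv_i$ and $x_i=y_i-tv_i$. For $z\in[x_i,y_i]$ and $j\ne i$,

$$\langle v_i,y_j-z\rangle\le r(1-h^2/2)-(r-t)<0 .$$

By linearity, the same holds for every convex combination of these $y_j$, which gives (ii). Since $t$ is a constant multiple of $n^{-2/(d-1)}$, (b) follows. ■

### A.3 Proof of Theorem 3

Let $f_0=\langle e,\cdot\rangle\in\mathcal F$ with $\|e\|=1$. On the unit sphere of $e^\perp$, a cap $\{\xi:\langle\xi,\xi_0\rangle\ge1/2\}$ has normalized measure at most $\exp(-(d-1)/8)$ (Ball, 1997, Lemma 2.2). The caps around a maximal family of unit vectors with pairwise inner products at most $1/2$ cover this sphere. Hence there are $N=2n$ such vectors $\xi_i\in e^\perp$.

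Put $t=\gamma/10$, $y_i=\xi_i/2$ and $x_i=y_i-te$. For $z\in[x_i,y_i]$ and $y\in\operatorname{conv}\{y_j:j\ne i\}$, we have

$$\|y-z\|\ge\langle\xi_i,z-y\rangle\ge\tfrac14,\qquad\langle e,y-z\rangle\le t .$$

So (i) and (ii) hold with $a=L=1$, $\beta=5t$ and $b=1-\gamma/2$.

Follow the proof of Lemma 9, keeping $\eta=\gamma^2/320$ fixed. Here $P_g=\mu$ and $|S_t|\le2n$. The right side of (8) equals $(1-\gamma/8)t-2\epsilon$.

Conditionally on $Z$ lying on a segment indexed by $I'$, the gradient fails to aim at the hull with probability at most $\gamma^3/(2560\eta)=\gamma/8$. When it fails, its component along $e$ is still at most $1$. So (9) holds with right side $(1-3\gamma/8)t+2\epsilon$.

Letting $\epsilon\to0$ gives (7) with $\gamma/4$ in place of $a-b$. The rest of that proof yields $R_n\ge\gamma t/32=\gamma^2/320$. ■

### A.4 A Replacement Principle and Proof of Proposition 4

**Lemma 11** *Let the class $\mathcal F$ be closed under pointwise limits, and let $(P_g,P_t)$ be admissible. Then (1) has a minimizer. If $f$ is a minimizer, and $\tilde f\in\mathcal F$ satisfies $\tilde f\le f$ everywhere and $\tilde f=f$ on $S_t$, then $\nabla f=\nabla\tilde f$ holds $P_g$-almost everywhere.*

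**Proof** By (2), the derivative of $J(f+c)$ in $c$ is nonpositive when $f+c\le a_0$ on $B$, and nonnegative when $f+c\ge a_0$ on $B$. We may therefore restrict (1) to functions that take the value $a_0$ somewhere in $B$. The Arzelà–Ascoli theorem then gives a minimizer.

Since $\phi$ is strictly increasing, $J(\tilde f)<J(f)$ unless $\tilde f=f$ holds $P_g$-almost everywhere. Two Lipschitz functions have equal gradients at Lebesgue-almost every point where they agree, and $P_g$ has a density. ■

**Proof [Proposition 4]** The class is closed under pointwise limits, by compactness of the sphere and the Arzelà–Ascoli theorem. For a minimizer $f=q(\langle e,\cdot\rangle)$, apply Lemma 11 with

$$\tilde f(x)=\max_{y\in S_t}\big(f(y)-|\langle e,y-x\rangle|\big).$$

At almost every $x$, a maximizing $y$ satisfies $\langle\nabla\tilde f(x),y-x\rangle=|\langle e,y-x\rangle|>0$. Hence the class is $\pi/2$-pointing.

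Covering $e$ and $q$ separately gives $H(\epsilon)\le d\log(C/\epsilon)+C/\epsilon$ for $\epsilon\le1$. The rate follows from (4). ■

### A.5 Proof of Theorem 5

**Lemma 12** *There is $\theta_d<\pi/2$ with the following property. For every $D\in\mathcal D$ and every vertex $p$ of $D$, there is $D'\in\mathcal D$ such that, for all $v\in\mathbb R^d$,*

$$\sigma_{D'}(v)\le\sigma_D(v)\quad\Longrightarrow\quad\langle p,v\rangle\ge\cos\theta_d\,\|p\|\,\|v\|.$$

**Proof** We first find $D'\in\mathcal D$ with

$$D\subset\operatorname{int}\{w+sp:\ w\in D',\ s\ge0\}.\tag{10}$$

It suffices that $p$ be transversal to $D'$ and that each point of $D$ equal $w+sp$, with $s>0$ and $w$ in the relative interior of $D'$. By symmetry there are two cases.

*Case $D=Q'$.* Write $p=2e_d+q_0/3$ with $q_0\in Q$, and take $D'=Q$. For $q\in Q$,

$$2e_d+q/3=(q-q_0)/3+p,\qquad(q-q_0)/3\in\tfrac23Q .$$

This proves (10).

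*Case $D=Q$.* By symmetry we may assume $p_1=1$. Take

$$D'=\{w:\ w_1=-2,\ \ |w_i|\le13^{2-i}/3\ \text{ for }2\le i\le d\},$$

which is an image of $Q'$ under a signed permutation. For $q\in Q$, put $s=q_1+2\in[1,3]$ and $w=q-sp$. Then $w_1=-2$ and $w_d=0$. For $2\le i\le d-1$,

$$|w_i|\le4\cdot13^{1-i}<13^{2-i}/3 .$$

This proves (10) again.

Now let $v$ be a unit vector with $\langle p,v\rangle\le0$. The supremum of $\langle\cdot,v\rangle$ over $\{w+sp:w\in D',s\ge0\}$ is $\sigma_{D'}(v)$. Since $D$ is compact, (10) gives $\sigma_D(v)<\sigma_{D'}(v)$.

It follows that $\langle p,v\rangle$ is positive on the compact set $\{\|v\|=1:\sigma_{D'}(v)\le\sigma_D(v)\}$, and hence bounded away from zero there. As there are finitely many pairs $(D,p)$, one angle $\theta_d<\pi/2$ serves for all of them. ■

**Proof [Theorem 5]** All the boxes lie in $3B$, so all functions involved are 3-Lipschitz. Consider a pointwise convergent sequence in $\mathcal F_{\rm box}$. Along a subsequence, $\mathcal D_0$ is fixed and each $h_D$ either converges locally uniformly or tends to $+\infty$. Discarding the latter shows that the limit lies in $\mathcal F_{\rm box}$. Thus Lemma 11 applies.

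*Gradients.* Let $f=\min_{D\in\mathcal D_0}h_D$ be a minimizer. For every $D\in\mathcal D$, define

$$\tilde h_D(x)=\max_{y\in S_t}\big(f(y)-\sigma_D(y-x)\big),\qquad\text{and set}\quad\tilde f=\min_{D\in\mathcal D}\tilde h_D .$$

Subadditivity of $\sigma_D$ gives $\tilde h_D\in\mathcal H_D$, so $\tilde f\in\mathcal F_{\rm box}$. For $D\in\mathcal D_0$,

$$f(y)-\sigma_D(y-x)\le h_D(y)-\sigma_D(y-x)\le h_D(x),$$

so $\tilde f\le f$. On $S_t$ we have $\tilde h_D\ge f$ for every $D$, so $\tilde f=f$ there.

The function $\tilde f$ is built from finitely many affine functions by maxima and minima. So near any $x$ outside a finite union of hyperplanes, $\tilde f$ coincides with some $\tilde h_D$, and its gradient is a vertex $p$ of $D$. In particular, $\|p\|\ge1$.

Take such an $x\notin S_t$. Choose $D'$ by Lemma 12, and let $y\in S_t$ attain the maximum defining $\tilde h_{D'}(x)$. Then

$$f(y)-\sigma_{D'}(y-x)=\tilde h_{D'}(x)\ge\tilde h_D(x)\ge f(y)-\sigma_D(y-x).$$

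Hence $\sigma_{D'}(y-x)\le\sigma_D(y-x)$, and $p$ is within angle $\theta_d$ of $y-x$. Lemma 11 transfers this conclusion to $f$.

*Rate.* Normalize $f(0)=0$. A piece with $h_D(0)>6$ is never active on $B$, so we may assume $0\le h_D(0)\le6$. Each $D$ lies in a hyperplane $\{p:p_j=\lambda\}$, which forces $h_D(x+se_j)=h_D(x)+\lambda s$. On $B$, each piece is therefore determined by a uniformly bounded 3-Lipschitz function on a $(d-1)$-dimensional ball. Since $\mathcal D$ is finite and taking minima does not increase uniform errors, $H(\epsilon)=O(\epsilon^{-(d-1)})$. Now apply (4).

*Separation.* For each $i$, choose a copy of $Q$ whose longest side is along $e_i$. It contains $[-e_i,e_i]$, and these copies are distinct. Hence $\min_i\psi_i(x_i)\in\mathcal F_{\rm box}$ for any 1-Lipschitz functions $\psi_i$.

Take $\psi_i=\max\{0,\epsilon-\operatorname{dist}(\cdot,[a_i,b_i])\}$. As $\epsilon\to0$, the function $\epsilon^{-1}\min_i\psi_i(x_i)$ converges boundedly to the indicator of $\prod_i[a_i,b_i]$. So if $\mathbb E_{P_t}f\le\mathbb E_{P_g}f$ for all $f\in\mathcal F_{\rm box}$, then $P_t\le P_g$ on closed boxes. This extends to half-open boxes, open sets and Borel sets, and therefore $P_t=P_g$. ■

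### A.6 Proof of Theorem 6

When concave functions converge pointwise, their gradients converge almost everywhere. So $\mathcal S$ is closed under pointwise limits. In a representation $f=p\circ s$ we may always take $s(0)=0$. The Arzelà–Ascoli theorem, applied to $s$ and $p$, then shows that $\mathcal F_{\rm sd}$ is closed too. Thus Lemma 11 applies.

*Gradients.* Let $f=p\circ s$ be a minimizer, let $K=\operatorname{conv}S_t$, and define

$$\tilde s(x)=\max_{y\in K}\big(s(y)-\|x-y\|\big).$$

This function is concave, because it is a partial maximum of a jointly concave function over a convex set. Since $s$ is 1-Lipschitz, $\tilde s\le s$, with equality on $K$.

Let $x\notin K$ be a point of differentiability of $\tilde s$, and let $y$ attain the maximum. Then $s(y)-\|\cdot-y\|$ touches $\tilde s$ from below at $x$, so

$$\nabla\tilde s(x)=\frac{y-x}{\|y-x\|}.$$

In the interior of $K$ we have $\tilde s=s$, and every vector aims exactly at $K$. The boundary of $K$ is a null set. Hence $\tilde s\in\mathcal S$, and its gradient aims exactly at $K$ almost everywhere.

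Put $\tilde f=p\circ\tilde s$. All difference quotients of $p$ lie in $[\frac12,1]$. So wherever $\tilde f$ and $\tilde s$ are both differentiable, $\nabla\tilde f=\lambda\nabla\tilde s$ with $\lambda\in[\frac12,1]$. Since $\tilde f\le f$ with equality on $S_t$, Lemma 11 transfers these conclusions to $f$.

*Rate.* Let $s\in\mathcal S$ with $s(0)=0$. Let $C_s\subseteq3B$ be the convex hull of the closed balls with centers $w\in B$ and radii $s(w)+1$. For unit $v$, its support function is

$$\sigma_{C_s}(v)=\max_{w\in B}\big(\langle v,w\rangle+s(w)+1\big).$$

We claim that, for $x\in B$,

$$s(x)+1=\min_{\|v\|=1}\big(\sigma_{C_s}(v)-\langle v,x\rangle\big).\tag{11}$$

Taking $w=x$ shows that the right side is at least the left. For almost every $x$, the vector $v=-\nabla s(x)$ has unit length. Concavity gives $\langle v,w\rangle+s(w)\le\langle v,x\rangle+s(x)$ for all $w$, so equality holds at such $x$. By continuity, (11) holds on all of $B$.

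By (11), $\sup_B|s-s'|$ is at most the Hausdorff distance between $C_s$ and $C_{s'}$. The compact convex subsets of a ball in $\mathbb R^d$ can be covered by $\exp(O(\epsilon^{-(d-1)/2}))$ Hausdorff balls of radius $\epsilon$ (Bronshtein, 1976). The profiles $p-p(0)$ on $[-1,1]$ add $O(1/\epsilon)$ to the entropy. For $d\ge6$ we get $H(\epsilon)=O(\epsilon^{-(d-1)/2})$ with $(d-1)/2>2$, and (4) gives the rate.

*Separation.* For a unit vector $e$ and a 1-Lipschitz $q$, both functions

$$\pm\tfrac34\langle e,x\rangle+\tfrac14q(\langle e,x\rangle)$$

lie in $\mathcal F_{\rm sd}$, and their average is $\frac14q(\langle e,x\rangle)$. If $P_g\ne P_t$, the Cramér–Wold theorem provides $e$ and $q$ for which this average has a larger mean under $P_t$. One of the two functions then does as well. ■

### A.7 Proof of Remark 7

*Lower bounds.* Only Lemma 8 needs to be replaced. Where it is used, $\Delta_0=\int f_0\,d(\nu-\mu)$ is positive once $\eta$ and $\epsilon$ are small. We show that if $\Delta_0>0$, there is a pair with the same null sets for which every minimizer $(s',u,c')$ of (5) has $s'>0$ and satisfies (6). This suffices, because $\nabla u$ then has the direction of the optimal gradient.

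For $s\ge0$, carry out the construction of Lemma 8 with $sf_0$ in place of $f_0$. It gives a shift $c$, with $|c-a_0|\le s\max_B|f_0|$, and a weight $w(s)$. Since $A_g$ is nonincreasing and $A_t$ is nondecreasing, $w(s)$ does not depend on the choice of $c$. This uniqueness and the bound on $c$ imply that $w$ is continuous.

The function $w$ is also bounded. Choose $m$ between $\int f_0\,d\mu$ and $\int f_0\,d\nu$. If $sm+c\le a_0$, then $1/w\ge\mu(f_0\le m)/\phi'(a_0)$. Otherwise, $1/w\ge\nu(f_0\ge m)/\phi'(a_0)$. Both probabilities are positive.

By the intermediate value theorem, some $s>0$ satisfies $w(s)\Delta_0=\frac{\rho\alpha}2s^{\alpha-1}$. Use the corresponding pair $(P_g,P_t)$, and write $\Delta_u=\int u\,d(\nu-\mu)$. Comparing a minimizer with $(s,f_0,c)$ gives

$$0\ge w(s\Delta_0-s'\Delta_u)+\tfrac\rho2\big((s')^\alpha-s^\alpha\big)\ge ws'(\Delta_0-\Delta_u).$$

The second inequality is strict unless $s'=s$. This excludes $s'=0$ and gives $\Delta_u\ge\Delta_0$, which is (6).

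*Constructions.* For a class of $L$-Lipschitz functions, the tangent lines of the losses at $a_0$ give

$$J(sf+c)\ge\phi(a_0)+\varphi(a_0)-2sL\phi'(a_0).$$

So $s$ is bounded along minimizing sequences, and a minimizer of (5) exists as in Lemma 11. If $s=0$, its gradient is zero and (3) holds. If $s>0$, it minimizes (1) over the class $s\mathcal F$, and the arguments of Sections A.4 to A.6 apply after scaling. ■

## References

Hiba Abdallah and Quentin Mérigot. On the reconstruction of convex sets from random normal measurements. *arXiv:1402.5010*, 2014.

Sanjeev Arora, Rong Ge, Yingyu Liang, Tengyu Ma, and Yi Zhang. Generalization and equilibrium in generative adversarial nets. In *ICML*, 2017.

Patrice Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296:1021–1024, 1983.

Yu Bai, Tengyu Ma, and Andrej Risteski. Approximability of discriminators implies diversity in GANs. In *ICLR*, 2019.

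Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

Ishan Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. In *CVPR*, 2019.

Carles Domingo-Enrich, Yair Schiff, and Youssef Mroueh. Learning with stochastic orders. *arXiv:2205.13684*, 2022.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

Ian Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

Nathael Gozlan, Cyril Roberto, Paul-Marie Samson, and Prasad Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273:3327–3405, 2017.

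Ishaan Gulrajani, Faruk Ahmed, Martin Arjovsky, Vincent Dumoulin, and Aaron Courville. Improved training of Wasserstein GANs. In *NeurIPS*, 2017.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Tengyuan Liang. How well generative adversarial networks learn distributions. *JMLR*, 22, 2021.

E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40:837–842, 1934.

Tristan Milne and Adrian Nachman. Wasserstein GANs with gradient penalty compute congested transport. In *COLT*, 2022.

Shashank Singh, Ananya Uppal, Boyue Li, Chun-Liang Li, Manzil Zaheer, and Barnabás Póczos. Nonparametric density estimation under adversarial losses. In *NeurIPS*, 2018.

Ulrike von Luxburg and Olivier Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 5:669–695, 2004.

Pengchuan Zhang, Qiang Liu, Dengyong Zhou, Tao Xu, and Xiaodong He. On the discrimination-generalization tradeoff in GANs. In *ICLR*, 2018.

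Zhiming Zhou, Jiadong Liang, Yuxuan Song, Lantao Yu, Hongwei Wang, Weinan Zhang, Yong Yu, and Zhihua Zhang. Lipschitz generative adversarial nets. In *ICML*, 2019.

Zhiming Zhou, Jiadong Liang, Yong Yu, and Zhihua Zhang. Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript, n.d.
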